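# Coresets Are an Optimal Compression for Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(k,z)$-clustering, one chooses $k$ centers in a metric space to minimize the sum of the $z$-th powers of the distances from the clients to their nearest centers. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. A coreset preserves the cost of *every* solution up to a factor $1\pm\varepsilon$. This is far more than is needed to solve the instance, and the known tight lower bounds on coreset size depend on this stronger requirement.

We show that an efficient algorithm gains essentially nothing, in general metrics, by asking for less. Our lower bounds apply to arbitrary randomized summaries that only allow the *optimal value* to be approximated, even summaries built interactively with an all-powerful solver. They assume the non-uniform nondeterministic Exponential Time Hypothesis. Let $\Gamma=\varepsilon^{-2}$ for $z\le 2$ and $\Gamma=\min(\varepsilon^{-z},k^{1-2/z}\varepsilon^{-2})$ for $z>2$. Such a summary needs

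- $\tilde\Omega(\Gamma k\log^2 n)$ bits, hence $\tilde\Omega(\Gamma k\log n)$ points, in $n$-point metrics. This matches the size of coresets, and holds even when almost brute-force time is allowed.
- $\tilde\Omega(k\varepsilon^{-2})$ bits in Euclidean space of dimension $O(\log k)$, for $\varepsilon\ge k^{-1/2}$. This matches coresets for $k$-median and $k$-means.
- $\tilde\Omega(N\varepsilon^{-2})$ bits for Max-Cut on $N$ vertices, for $\varepsilon\ge N^{-1/2}$. This matches cut sparsifiers.

## 1 Introduction

A standard way to cluster a large data set has two steps. A fast procedure shrinks the input to a small summary, and an expensive solver then works on the summary. The usual summary is a *coreset*: a weighted set of points on which every set of $k$ centers costs the same as on the input, up to a factor $1\pm\varepsilon$.

Following Chen [Che09] and Feldman and Langberg [FL11], Cohen-Addad, Saulpic and Schwiegelshohn [CSS21] constructed coresets of size $\tilde O(k\varepsilon^{-\max(2,z)}\log n)$ in every $n$-point metric. Later work [CLSS22, HLW24, HHLX26] determined the optimal size to be $\tilde\Theta(\Gamma k\log n)$, where

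$$\Gamma=\begin{cases}\varepsilon^{-2}&z\le 2,\\ \min(\varepsilon^{-z},\,k^{1-2/z}\varepsilon^{-2})&z>2.\end{cases}$$

This does not determine how small the summary can be. The introduction of [CSS21] describes coresets by their purpose: a good solution for the summary should be a good solution for the input. The matching lower bounds only exhibit some solution whose cost a small set misjudges, and no solver need ever consider that solution.

Prabhu, Schwiegelshohn and Shyam [PSS26] showed that the distinction matters. For $k$-means, they preserve approximation guarantees with fewer points than coresets need in high-dimensional Euclidean space. In general metrics they remove the dependence on $n$, at the price of a factor $4+\varepsilon$. Below factor $4$ they prove a lower bound of $\Omega(\log n/\log\log n)$ for summaries made of input points. This leaves the following question.

**Question.** *If the only goal is a $(1+\varepsilon)$-approximation, can an efficient algorithm produce a smaller summary than a coreset in general metrics?*

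An information-theoretic argument cannot rule this out, since the optimal solution is itself a summary with $k$ points. Any obstacle must be computational. We show that there is one, and that it sits at the size of a coreset in all of the parameters $k$, $\varepsilon$ and $n$, for every $z$.

### 1.1 Our Results

We use the oracle communication model of Dell and van Melkebeek [DvM14], with two-sided error.

**Definition 1.** In a *protocol of length $L$ and time $T$*, Alice holds an input and talks to Bob, who does not see it. In each of $L$ rounds, Bob sends a string and Alice answers with one bit. After a last message from Bob, Alice produces an output. Alice is a randomized circuit of total size $T$. Bob is an arbitrary randomized strategy.

An *$\varepsilon$-protocol* for an optimization problem outputs, on every input, a number in $(1\pm\varepsilon)\mathrm{OPT}$ with probability at least $2/3$.

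For clustering in a finite metric, both players know the metric, and the input gives the number of clients at each point.

The model covers every efficiently computed summary from which a $(1+\varepsilon)$-approximate solution can be recovered: Alice sends the summary, Bob returns the solution, and Alice evaluates it. It covers lossy kernels [LPRS17], since Alice may post-process Bob's answer using the full input. It also covers adaptive sequences of calls to a solver, measured by their total size.

Our assumption is a worst-case one. It is the exponential form of $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, and the ETH analogue of the non-uniform nondeterministic SETH of [CGI+16].

**Hypothesis 1.** There is $\delta>0$ such that, for all large $s$, every nondeterministic circuit accepting exactly the unsatisfiable 3-CNF formulas with $s$ clauses has size at least $2^{\delta s}$.

**Theorem 1.** *Assume Hypothesis 1. There is a constant $c$ such that the following holds for every $z\ge1$, all large enough $n$ and all small enough $\varepsilon$. Let $k,1/\varepsilon\le n^{1/20}$, let $\lambda=\log^c(k\log n)$, and suppose $k\ge\lambda$. Then there is a metric space with at most $n$ points in which every $\varepsilon$-protocol for $(k,z)$-clustering with time at most $n^{k/\lambda}$ has length at least*

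$$\Gamma\, k\log^2 n\,/\,\lambda .$$

Both bounds are nearly best possible. In time $n^{k+O(1)}$, Alice finds the optimum alone. In polynomial time, she can send a coreset from [CSS21] or [HHLX26], which takes $\tilde O(\Gamma k\log^2n)$ bits. Extra time therefore gives no real saving until it nearly suffices for brute force.

**Theorem 2.** *Assume Hypothesis 1. There is a constant $c$ such that the following holds for every $z\ge1$, all large enough $k$ and all small enough $\varepsilon$. Every $\varepsilon$-protocol with time at most $2^{k/\log^ck}$ for Euclidean $(k,z)$-clustering has length at least*

$$k\cdot\min(\varepsilon^{-2},k)\,/\log^c k .$$

*This holds for $k^{O(1)}$ points in dimension $O(\log k)$, with $O(\log k)$-bit coordinates and weights, and with centers allowed anywhere. The same bound holds for weighted Max-Cut on $k$ vertices.*

We note three consequences; see also Table 1.

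- A summary consisting of points of the metric with $O(\log n)$-bit weights needs $\tilde\Omega(\Gamma k\log n)$ points, however it is decoded. This applies to every efficiently constructible notion of weak coreset.
- An $n$-point metric has doubling dimension at most $\log n$. So the bound $\tilde O(\Gamma kd)$ for doubling dimension $d$ is optimal in the same sense, when $d\ge20\log(k/\varepsilon)$ and $k\ge\log^c(kd)$.
- The factor $\varepsilon^{-2}$ needs only the usual assumption of kernelization. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, no polynomial-time protocol has length $(k\log n)^{O(1)}\varepsilon^{-2+\beta}$ for a constant $\beta>0$ (Corollary 4).

| Setting | Bits that suffice to preserve all solutions | Bits needed for the optimal value alone |
|---|---|---|
| $n$-point metrics, $z\le2$ | $\tilde O(k\varepsilon^{-2}\log^2n)$ [CSS21] | $\tilde\Omega(k\varepsilon^{-2}\log^2n)$ |
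| $n$-point metrics, $z>2$ | $\tilde O(\Gamma k\log^2n)$ [CSS21, HHLX26] | $\tilde\Omega(\Gamma k\log^2n)$ |
| $\mathbb R^{O(\log k)}$, $z\le2$, $\varepsilon\ge k^{-1/2}$ | $\tilde O(k\varepsilon^{-2})$ [CSS21] | $\tilde\Omega(k\varepsilon^{-2})$ |
| Max-Cut, $\varepsilon\ge N^{-1/2}$ | $\tilde O(N\varepsilon^{-2})$ [BK96] | $\tilde\Omega(N\varepsilon^{-2})$ |

*Table 1: The last column is proved here, under Hypothesis 1. We do not obtain tight bounds for high-dimensional Euclidean space, or for planar and minor-free metrics.*

### 1.2 Overview of Our Techniques

A solution has $k\log n$ bits, so it can encode an assignment to a formula with $s\approx k\log n$ clauses. We place $R\approx\Gamma\log n$ unrelated formulas of this size in one clustering instance. The optimum drops by a factor $1-\Omega(\varepsilon)$ if any of them is satisfiable. A protocol of length much less than $Rs$ says little about a typical formula, and we turn this into short proofs of unsatisfiability.

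**Making the dependence on the formula linear.** The disjoint union of $R$ instances gives each a $1/R$ share of the cost, so it only permits $R\approx1/\varepsilon$. We instead use a PCP of proximity to build one fixed set of clients. It forces the solution to contain the encoding of *some* satisfiable formula. The input formula then enters only through a linear term, the correlation between its encoding and the one in the solution.

**Superposing formulas.** Linear terms can share clients. We store $R_0$ encodings in the same client weights so that each can be read with strength $1/\sqrt{R_0}$, and the solution chooses which to read. This gives the factor $\varepsilon^{-2}$. The name of a client has $\Theta(\log n)$ bits, and each bit can carry its own superposition. This gives a factor $\log n$.

For $z>2$, we also create many distant groups of clients and too few centers to visit them all. Only the abandoned groups are read, and the solution again chooses which.

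**Constant error and interaction.** Alice reveals about $L/R$ bits on a typical formula. This can be nearly $s$, so the transcript may be statistically very far from one generated without that formula. However, the likelihood ratio is usually at most $2^{O(L/R)}$. We can thus estimate the acceptance probability by importance sampling from $2^{O(L/R)}$ fixed transcripts. The estimate only requires *lower* bounds on numbers of random seeds, and those have short certificates.

**Euclidean space.** Here centers can move continuously, and the gain from moving could hide the weak signal. We mirror every gadget, so that the forces on each center cancel exactly.

### 1.3 Roadmap

Section 2 discusses earlier work and Section 3 collects the results we use. Section 4 states three lemmas and derives Theorem 1 from them. They are proved in Sections 5, 6 and 7. Section 8 proves Theorem 2.

## 2 Related Work

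**Lower bounds for preserving all solutions.** The bound $\Omega(k\varepsilon^{-2}\log n)$ for coresets is from [CLSS22], and the bounds for $z>2$ are from [HLW24, HHLX26]. The latter papers use distant copies of a gadget, of which a query activates only a few, and [HHLX26] uses four-wise independent signs. We borrow both devices. There, an adversary picks the query after seeing the coreset. Here, the query has to be the optimal solution. For cuts, lower bounds on sketches that answer all queries are in [AKW14, CKST19].

**Instance compression.** Ruling out compression by composing many instances goes back to [HN10, BDFH09, FS11]. Dell and van Melkebeek [DvM14] obtained tight exponents for exact problems, against interactive protocols without two-sided error. See [JW20] for exact Max-CSP and [LPRS17] for lossy kernels.

Drucker [Dru15] handled two-sided error for a single message, and Section 5 starts from his observation that the output carries little information about a typical input. His argument goes through statistical distance and needs an error exponentially small in $L/R$, which repetition cannot provide when $L\gg R$. Using statistics supplied as advice to keep a prover honest goes back to [FF93].

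**Other ingredients.** A constraint graph that is independent of the formula appears in [FJ12]. Replacing a variable by copies is from [PY91]. Lemma 6 is a simple Kashin-type representation; see [LV10]. Turning covering constraints into two-valued distances is standard; see [CGK+19]. Representing an edge by the sum of two vertex vectors is from [ACKS15].

## 3 Preliminaries

### 3.1 Problem Definitions

For weights $w$ on a metric space $(X,\mathrm{dist})$, let
$$\mathrm{cost}(\mathcal S)=\sum_{p}w(p)\,\mathrm{dist}(p,\mathcal S)^z,$$
and let $\mathrm{OPT}$ be its minimum over sets $\mathcal S\subseteq X$ of $k$ centers. In $n$-point metrics, distances and weights are integers of size at most $n^4$. The weights of a coreset can then be rounded to $O(\log n)$ bits.

The positive integer $z$ is fixed, and implicit constants may depend on it. Logarithms are binary. Tildes hide powers of $\log(k\log n/\varepsilon)$, or of $\log N$ for Max-Cut. Time means circuit size. A *formula* is a 3-CNF formula, and $d_H$ is the Hamming distance.

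### 3.2 Tools

**Fact 1 (assignment testers [Din07], building on [BS08]).** There are constants $q$ and $\rho>0$ with the following property. For every satisfiable circuit $\Phi$ of size $S$, there is a list of $S\log^{O(1)}S$ constraints, each reading $q$ bits among the inputs of $\Phi$ and some auxiliary variables, such that:

- every accepted input extends to an assignment satisfying all constraints;
- if an input has relative distance $\beta$ from the accepted inputs, then every extension violates at least a $\rho\beta$ fraction of the constraints.

**Fact 2 ([Spi96]).** There are binary codes of constant rate and constant relative distance that can be encoded by circuits of linear size.

**Fact 3 ([ABI86]).** For every $R$, there is a multiset of $O(R^2)$ vectors in $\{\pm1\}^R$ whose uniform element has unbiased, four-wise independent coordinates.

**Fact 4 (set lower bounds [GS86]).** Let $C(\varphi,r)$ be a circuit, and let $N_\varphi$ be the number of $r$ that it accepts. For each integer $g\ge0$, a nondeterministic circuit of size $|C|^{O(1)}$ accepts every $\varphi$ with $N_\varphi\ge2^g$ and rejects every $\varphi$ with $N_\varphi\le2^{g-1}$.

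Fact 4 is the Goldwasser–Sipser protocol, amplified and with the verifier's coins fixed.

## 4 The Reduction, and Proof of Theorem 1

### 4.1 The Reduction

The first lemma turns short protocols into short refutations.

**Lemma 1.** *Let $\mathcal U\subseteq\{0,1\}^M$. Suppose a protocol of length $L$ and time $T$ decides, with error at most $1/3$, whether $R$ given strings all belong to $\mathcal U$. Then $\mathcal U$ has a nondeterministic circuit of size $2^{O(L/R)}(TRM)^{O(1)}$.*

We reach clustering through an intermediate problem. There are $\kappa$ *blocks*, and a *labelling* gives each block a label from a set $\Sigma$. A *clause* is a disjunction of one or two conditions, each depending on the label of one block. The clause *touches* these blocks.

A distribution $\mu$ on clauses is *$C$-spread* if each block is touched with probability at most $C/\kappa$. Let $\mathrm{rej}(\mu)$ be the minimum, over labellings, of the probability that a clause drawn from $\mu$ is false.

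**Lemma 2.** *There are constants $C\ge1$ and $c_0,c_1>0$ with the following property. Let $n$ be large, let $\kappa\le n^{1/20}$ be a power of two, let $1\le R_0\le n^{1/10}$, and let $\ell=\lfloor\frac14\log n\rfloor$. Then there are*

- *an integer $s\ge\kappa\log n/\log^{c_0}(\kappa\log n)$ and a number $r\in[0,1]$,*
- *a label set $\Sigma$ with $\ell\le|\Sigma|\le n^{2/3}$, and a set $\mathcal C$ of at most $n^{2/3}$ clauses,*

*such that any $R_0\ell$ formulas with $s$ clauses can be mapped in time $n^{O(1)}$ to a $C$-spread distribution $\mu$ on $\mathcal C$ satisfying*
$$\mathrm{rej}(\mu)\le r\ \text{ if some formula is satisfiable},\qquad \mathrm{rej}(\mu)\ge r+c_1/\sqrt{R_0}\ \text{ otherwise}.$$

The last lemma expresses the best of $R_1$ such problems as a clustering optimum.

**Lemma 3.** *Let $D\ge3$ and $e,R_1\ge1$ be integers. Put $G=eR_1$ and $\Delta=(D+1)^z-D^z$. Suppose that $G\le\kappa/(3\cdot2^zC)$, $|\Sigma|\ge2^z$ and $k\ge\kappa+G-e$. Then there is a metric on at most $\kappa|\Sigma|+G(|\mathcal C|+1)+k$ points, with integer distances at most $D+1$, that has the following property. Any $C$-spread distributions $\mu_1,\dots,\mu_{R_1}$ on $\mathcal C$ can be mapped in polynomial time to rational weights of size $O(k)$ for which*
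$$\mathrm{OPT}=2^z\kappa\Big(1-\frac1{|\Sigma|}\Big)+G-e+e\Big(D^z+\Delta\min_t\mathrm{rej}(\mu_t)\Big).\tag{1}$$

### 4.2 Proof of Theorem 1

We first prove an unconditional statement.

**Proposition 3.** *Let $n$ and $k$ be large, let $\varepsilon$ be small, and suppose $k,1/\varepsilon\le n^{1/20}$. There are a metric space with at most $n$ points and an integer $s=\Omega(k\log n/\log^{c_0}(k\log n))$ with the following property. Any $\varepsilon$-protocol of length $L$ and time $T$ for this space gives a nondeterministic circuit of size*
$$2^{O(L/(\Gamma\log n))}\,(Tn)^{O(1)}$$
*for the unsatisfiable formulas with $s$ clauses.*

*Proof.* Let $\kappa$ be the power of two in $(k/4,k/2]$, and let $G_0=\lfloor\kappa/(3\cdot2^zC)\rfloor=\Theta(k)$. For integers $R_0\le\varepsilon^{-2}$ and $R_1\le G_0$ chosen below, set
$$e=\lfloor G_0/R_1\rfloor,\qquad D=3\lceil R_1^{1/z}\rceil .$$
Given $R=R_0R_1\ell$ formulas, split them into $R_1$ batches. Apply Lemma 2 to each batch, and Lemma 3 to the resulting distributions. The metric does not depend on the formulas, and it has $O(kn^{2/3})\le n$ points.

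Let $V$ be the right side of (1) with $r$ in place of the minimum. Since $eD^z\ge eR_1=\Omega(k)$, we have $V=O(eD^z)$. If some formula is satisfiable, then $\mathrm{OPT}\le V$. Otherwise, as $\Delta\ge D^{z-1}$,
$$\mathrm{OPT}\ \ge\ V+\frac{c_1eD^{z-1}}{\sqrt{R_0}}\ \ge\ V\Big(1+\frac{c_2}{\sqrt{R_0}\,R_1^{1/z}}\Big)$$
for a constant $c_2\in(0,1]$.

Let $\alpha=c_2/(4\varepsilon)$, which is at least $1$ for small $\varepsilon$. Choose
$$R_1=\begin{cases}1&z\le2,\\ \min(G_0,\lfloor\alpha^z\rfloor)&z>2,\end{cases}\qquad R_0=\big\lfloor\alpha^2/R_1^{2/z}\big\rfloor\ge1 .$$
The two cases now differ by a factor of at least $1+4\varepsilon$. Moreover $R_0R_1=\Theta(\Gamma)$, so $R=\Theta(\Gamma\log n)$.

Multiply the weights by $n^3$ and round them down. Since $\mathrm{OPT}\ge D^z$ and all distances are at most $D+1$, rounding causes a relative error of $O(n^{-2})$. An estimate within $1\pm\varepsilon$ therefore tells Alice whether all $R$ formulas are unsatisfiable. She builds the instance in time $n^{O(1)}$, and Lemma 1 completes the proof. ∎

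*Proof of Theorem 1.* Take $c=c_0+1$. Suppose that $k\ge\lambda$, $T\le n^{k/\lambda}$ and $L\le\Gamma k\log^2n/\lambda$. Then the circuit of Proposition 3 has size $2^{O(k\log n/\lambda)}=2^{o(s)}$. For large $n$ this contradicts Hypothesis 1. ∎

**Corollary 4.** *Let $a\ge1$ and $0<\beta\le1$. If $(k,z)$-clustering in $n$-point metrics has polynomial-time $\varepsilon$-protocols of length $O((k\log n)^a\varepsilon^{-2+\beta})$, then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

*Proof.* Take $\varepsilon=n^{-1/20}$ and $k=\lfloor\varepsilon^{-\beta/(2a)}\rfloor$. Then $L\le\Gamma$ for large $n$. Proposition 3 gives circuits of size $n^{O(1)}$ for formulas with $s=n^{\Omega(1)}$ clauses, and shorter formulas can be padded. ∎

## 5 From Protocols to Refutations: Proof of Lemma 1

A constant number of repetitions reduces the error to $1/100$. We keep the names $L$ and $T$ for the repeated protocol. It suffices to prove the following claim.

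> For every nonempty $V\subseteq\mathcal U$, a nondeterministic circuit of the stated size accepts at least half of $V$ and nothing outside $\mathcal U$.

Indeed, apply the claim at most $M+1$ times, each time to the strings of $\mathcal U$ not yet accepted, and take the disjunction of the circuits.

Fix $V$. Put $a=\lceil100(L/R+1)\rceil$ and $K=2^{a+1}$.

### 5.1 A Reference Distribution for Transcripts

Fill a table $\Lambda$ with $R$ rows and $K$ columns with independent uniform elements of $V$. In each row $j$, pick a column $i_j$ uniformly and independently. Run the protocol on the chosen entries, and let $\tau$ be the list of all messages.

Given Bob's coins, $\tau$ is determined by Alice's $L$ bits. Since the $i_j$ are independent,
$$\sum_jI(i_j;\tau\mid\Lambda)\le I(i_1,\dots,i_R;\tau\mid\Lambda)\le L .$$
Fix a row $j$ with $I(i_j;\tau\mid\Lambda)\le L/R$.

For any $\varphi\in\{0,1\}^M$, let $P_\varphi$ be the law of $\tau$ when input $j$ is $\varphi$ and every other input is drawn from its row. Let $\varphi^*$ be the chosen entry of row $j$. Let $Q$ be the average of $P_\psi$ over the other $K-1$ entries $\psi$ of that row.

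The law of $\tau$ given $\Lambda$ is $\bar P=\frac1KP_{\varphi^*}+(1-\frac1K)Q$. Hence the random variable
$$Z=\log\frac{P_{\varphi^*}(\tau)}{\bar P(\tau)}$$
has expectation $I(i_j;\tau\mid\Lambda)\le L/R$. Its negative part has expectation at most $\sum_\tau\bar P(\tau)=1$, because $\log t\le t$. Markov's inequality for the positive part gives $\Pr[Z>a]\le1/100$.

When $Z\le a$, we have $P_{\varphi^*}(\tau)\le\frac12P_{\varphi^*}(\tau)+\frac K2Q(\tau)$, and so $P_{\varphi^*}(\tau)\le KQ(\tau)$.

The entry $\varphi^*$ is uniform in $V$ and independent of all the other entries. Those entries determine $Q$ and the family $(P_\varphi)_\varphi$. By averaging, we can fix them so that at least half of the strings $\varphi\in V$ satisfy
$$\Pr_{\tau\sim P_\varphi}\big[P_\varphi(\tau)>KQ(\tau)\big]\le1/50 .$$
Call these strings *good*.

### 5.2 Estimating the Acceptance Probability

Let $A_\varphi(\tau)\le P_\varphi(\tau)$ be the probability that the transcript is $\tau$ and Alice declares that all inputs lie in $\mathcal U$. On the support of $Q$, define
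$$F_\varphi(\tau)=\min\big(A_\varphi(\tau)/Q(\tau),\,K\big),\qquad\text{so that}\qquad\mathbb E_{Q}F_\varphi=\sum_\tau\min\big(A_\varphi(\tau),KQ(\tau)\big).$$
For good $\varphi$, all $R$ inputs lie in $\mathcal U$, so this expectation is at least $0.99-0.02$. For $\varphi\notin\mathcal U$, it is at most $0.01$.

By Hoeffding's inequality and a union bound, there is a list of $O(K^2M)$ transcripts on which, for every $\varphi\in\{0,1\}^M$, the mean of $F_\varphi$ is within $0.01$ of $\mathbb E_QF_\varphi$. This mean is at least $0.96$ for good $\varphi$, and at most $0.02$ for $\varphi\notin\mathcal U$.

### 5.3 Certifying the Estimate

A *seed* consists of Alice's coins and the columns chosen in the rows other than $j$. Let $N_\varphi(\tau)$ count the seeds for which Alice, when fed Bob's messages from $\tau$, sends her bits in $\tau$ and accepts. With the table built in, a circuit of size $(TRMK)^{O(1)}$ checks a seed.

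The probability that Bob sends his messages in $\tau$, when fed Alice's bits from $\tau$, does not depend on $\varphi$. Therefore
$$F_\varphi(\tau)=\min(c_\tau N_\varphi(\tau),K)$$
for a number $c_\tau$ that does not depend on $\varphi$.

For each listed transcript, our circuit either scores $0$, or guesses an integer $g$, passes the test of Fact 4 for $N_\varphi(\tau)$, and scores $\min(c_\tau2^g,K)$. The possible scores are built in with precision $0.01$. The circuit accepts if the mean score is at least $1/4$.

Before rounding, a score of at least $F_\varphi(\tau)/2$ can always be achieved, and no score above $2F_\varphi(\tau)$ can. So a good string achieves a mean of at least $0.47$, while a string outside $\mathcal U$ achieves at most $0.05$. The circuit has size $(TRMK)^{O(1)}$. This proves the claim and the lemma. ∎

## 6 Superposing Formulas: Proof of Lemma 2

### 6.1 A Bilinear Tester

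**Definition 2.** A *tester* for $Y\subseteq\{\pm1\}^m$ is a function
$$\mathrm{pen}(x,x',v)=\theta-v^{\mathsf T}B\,(x,x')$$
of sign vectors $x,x'\in\{\pm1\}^m$ and $v\in\{\pm1\}^{O(m)}$, such that:

- every row and column of $B$ has $\ell_1$-norm $O(1)$, and the sum $|B|$ of the absolute values of its entries is at least $m$;
- $\mathrm{pen}(x,x',v)\ge d_H(x,Y)$ for all $x,x',v$;
- for every $x\in Y$, some $x',v$ give $\mathrm{pen}(x,x',v)=0$.

**Lemma 4.** *There is a constant $c'$ with the following property. Let $m$ be large, and let $M$ divide $m$. Let $\Phi$ be a satisfiable circuit of size at most $m/\log^{c'}m$ with inputs $(y,a)\in\{\pm1\}^M\times\{\pm1\}^M$. Write $\bar y$ for $y$ repeated $m/M$ times. Then the set*
$$Y=\{\pm\bar y:\ \Phi(y,a)=1\text{ for some }a\}$$
*has a tester whose entries are $O(\log m)$-bit rationals.*

*Proof.* Apply Fact 1. Repeat all constraints equally often, so that their number $m'$ lies between $m/(2q+2)$ and $m/(q+1)$. Add a sign variable $w_0$, and replace each constraint $\psi(w_1,\dots,w_q)$ by $\psi(w_0w_1,\dots,w_0w_q)$.

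Give each constraint private copies of its $q+1$ variables. These copies, padded with unused variables, form $x'$. The vector $x$ consists of $m/M$ further copies of each $y_i$. The *cloud* of a variable is the set of all its copies. Define
$$p(x,x')=\#\{\text{violated constraints}\}+2\,\#\{\text{copies that disagree with the majority of their cloud}\}.$$
If $x\in Y$, then some $x'$ gives $p=0$.

Conversely, the majority assignment $w^*$ violates at most $p$ constraints. By Fact 1, the input $w_0^*\cdot(y^*,a^*)$ has relative distance at most $p/(\rho m')$ from an accepted input. So $d_H(\overline{y^*},Y)\le2mp/(\rho m')=O(p)$. Also $d_H(x,\overline{y^*})\le p$. Hence $d_H(x,Y)=O(p)$.

We now write $-p$ as a constant plus a sum of absolute values of linear forms. For a cloud $J$, twice the size of the minority is $|J|-|\sum_{i\in J}w_i|$. We express $|\sum_{i\in J}w_i|$ using $|J|$ copies of the form $|J|^{-1}\sum_{i\in J}w_i$.

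For a constraint and one of its satisfying patterns $\pi\in\{\pm1\}^q$, put $t=w_0\sum_i\pi_iw_i$. The pattern occurs exactly when $t=q$, and
$$\mathbf 1[t=q]=\tfrac12\big(|t-q+1|+|t+q|-2q+1\big).$$
For any number $b$, the term $|t+b|=|\sum_i\pi_iw_i+bw_0|$ is the absolute value of a linear form.

Summing over clouds, constraints and patterns gives $p=\theta_0-\|B_0(x,x')\|_1$. The matrix $B_0$ has $O(m)$ rows and bounded row and column norms. Each column belonging to $x$ has norm $1$. Finally, $\|B_0w\|_1=\max_vv^{\mathsf T}B_0w$, so multiplying by a large integer constant gives a tester. ∎

**Lemma 5.** *There are constants $c''$ and $\gamma>0$ with the following property. Let $m$ be a large power of two, and let $s=\lfloor m/\log^{c''}m\rfloor$. There are a set $Y=-Y\subseteq\{\pm1\}^m$ that has a tester, and a polynomial-time encoding $y(\cdot)$ of the formulas with $s$ clauses, such that $y(\varphi)\in Y$ if $\varphi$ is satisfiable and $d_H(y(\varphi),Y)\ge\gamma m$ otherwise.*

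*Proof.* A formula is described by $O(s\log s)$ bits. Encode it by Fact 2. Append entries $+1$ until the length is a power of two $M=O(s\log s)$ and at least half of the entries are appended ones. Repeating the result $m/M$ times gives $y(\varphi)$. For $\varphi\ne\psi$, the vector $y(\varphi)$ is at distance $\Omega(m)$ from both $y(\psi)$ and $-y(\psi)$.

Let $\Phi(y,a)$ check that $a$ contains a formula and an assignment satisfying it, and that $y$ is the padded codeword of that formula. Looking up the values of the variables with a sorting network, this takes $s\log^{O(1)}s$ gates. For large $c''$, Lemma 4 applies. ∎

### 6.2 Storing Many Bits in One Bounded Function

**Lemma 6.** *Let $U\subseteq\{\pm1\}^{R_0}$ be as in Fact 3, and let $0<\eta\le1/\sqrt{3R_0}$ be rational. For every $b\in\{\pm1\}^{R_0}$, one can find in polynomial time a function $g:U\to[-1,1]$ with $\mathbb E_{u\in U}[g(u)u_h]=\eta b_h$ for all $h$.*

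*Proof.* The set $\{\mathbb E[g(u)u]:|g|\le1\}$ is convex and compact. Its support function in direction $\xi$ is $\mathbb E|Z|$, where $Z=\langle\xi,u\rangle$.

Four-wise independence gives $\mathbb EZ^2=\|\xi\|_2^2$ and $\mathbb EZ^4\le3\|\xi\|_2^4$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\|\xi\|_2}{\sqrt3}\ge\langle\xi,\eta b\rangle .$$
So $\eta b$ belongs to the set. A linear program finds $g$. ∎

### 6.3 Combining the Tests

**Blocks and labels.** Take an integer constant $C_1$ such that the tester of Lemma 5 has at most $C_1m$ variables. Let $b_0$ be the largest power of two with $C_1b_0\le\frac14\log n$, and apply Lemma 5 with $m=\kappa b_0$. This gives the required $s$, with $c_0=c''+1$.

Distribute the variables $(x,x',v)$ among the blocks. Each block receives exactly $b_0$ coordinates of $x$, and at most $C_1b_0$ variables in total. A label consists of values for these variables and an *index* $(h,a)\in[R_0]\times[\ell]$. Thus
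$$\Sigma=\{\pm1\}^{C_1b_0}\times[R_0]\times[\ell].$$
Name the input formulas $\varphi_{h,a}$. Fix a rational constant $c_3>0$ with $c_3\le m/(4|B|)$. In particular $c_3\le1/4$. Put $\eta=c_3/\lceil\sqrt{R_0}\rceil$.

The distribution $\mu$ is the uniform mixture of three tests.

**Test 1: the tester.** Write $w=(x,x')$. Pick an entry $(j,i)$ of $B$ with probability $|B_{ji}|/|B|$, and a uniform sign $t$. The clause is
$$(v_j=t)\ \vee\ (\mathrm{sgn}(B_{ji})\,w_i=-t).$$
It is false with probability
$$\frac14\Big(1-\frac{v^{\mathsf T}Bw}{|B|}\Big)=r_1+\frac{\mathrm{pen}(x,x',v)}{4|B|},\qquad\text{where } r_1=\frac14\Big(1-\frac\theta{|B|}\Big).$$

**Test 2: agreement of indices.** Pick two blocks independently and uniformly. Using Fact 3, pick a sign vector $u$ with one coordinate for each possible index. If $j$ and $j'$ denote the indices in the labels of the two blocks, the clause is
$$(u_j=1)\ \vee\ (u_{j'}=-1).$$
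It is false with probability $\frac14\Pr[j\ne j']$. Let $j^*$ be a most frequent index, and let $\beta$ be the fraction of blocks that have another index. Then $\Pr[j\ne j']\ge\beta$.

**Test 3: reading a formula.** For each $i\in[m]$ and $a\in[\ell]$, Lemma 6 gives a function $g_{i,a}:U\to[-1,1]$ with
$$\mathbb E[g_{i,a}(u)u_h]=\eta\,y_i(\varphi_{h,a})\quad\text{for all }h.$$
Pick $i\in[m]$ and $u\in U$ uniformly. Then pick $t\in\{\pm1\}^\ell$ with independent coordinates, where $t_a$ has mean $g_{i,a}(u)$. The clause is the single condition
$$x_i\,u_h\,t_a=1,$$
where $(h,a)$ is the index in the block that holds $x_i$.

The clause depends only on $(i,u,t)$. The formulas affect only its probability. Given $i$, it is false with probability $\frac12(1-\eta\,x_iy_i(\varphi_{h,a}))$. So the test rejects with probability $\frac{1-\eta}2+\eta f$, where $f$ is the fraction of coordinates $i$ at which $x_i$ differs from the encoding selected by its own block.

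**Size and spread.** The three tests use $O(m^2)$, $O(\kappa^2R_0^2\ell^2)$ and $O(mR_0^22^\ell)$ clauses. Their total and $|\Sigma|$ are both at most $n^{1/2}\log^{O(1)}n\le n^{2/3}$. Each test touches a given block with probability $O(1/\kappa)$. For Test 1, this follows from the bounds on $B$ in Definition 2.

**The gap.** Put $3r=r_1+\frac{1-\eta}2$. Suppose $\varphi_j$ is satisfiable. Give every block the index $j$, set $x=y(\varphi_j)$, and choose $x',v$ with zero penalty. The rejection probability is exactly $r$.

Now suppose no formula is satisfiable, and take any labelling. All blocks hold equally many coordinates of $x$, so $f\ge d_H(x,y(\varphi_{j^*}))/m-\beta$. The three rejection probabilities therefore sum to at least
$$3r+c_3\frac{d_H(x,Y)}m+\frac\beta4+\eta\Big(\frac{d_H(x,y(\varphi_{j^*}))}m-\beta\Big)\ \ge\ 3r+\eta\,\frac{d_H(y(\varphi_{j^*}),Y)}m\ \ge\ 3r+\eta\gamma .$$
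The first inequality uses $\eta\le c_3\le1/4$ and the triangle inequality. Since $\eta=\Omega(1/\sqrt{R_0})$, Lemma 2 follows. ∎

## 7 From Clauses to Clients: Proof of Lemma 3

### 7.1 The Metric

The space has $\kappa+G$ *parts*, of two kinds.

- Each *block* has one point for every label in $\Sigma$. These points are at mutual distance $1$, and they share a total weight $W=2^z$ equally.
- Each of $G$ *groups* has one point for every clause in $\mathcal C$, at mutual distance $2$. It also has a *hub* of weight $0$, at distance $1$ from these points. Each $\mu_t$ supplies the weights of the clause points in exactly $e$ groups.

A label point and a clause point are at distance $D$ if the clause has a condition on that block which the label satisfies. All other pairs from different parts are at distance $D+1$. Distances within a part lie in $\{1,2\}$ and distances between parts lie in $\{D,D+1\}$, so the triangle inequality holds.

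Add $k-(\kappa+G-e)$ further points, each of weight $W\kappa+G+1$ and at distance $D+1$ from everything else. Every optimal solution contains them, and they help no other client. We may thus assume $k=\kappa+G-e$.

### 7.2 Computing the Optimum

Put
$$\rho^*=\min_t\mathrm{rej}(\mu_t),\qquad W'=W\Big(1-\frac1{|\Sigma|}\Big),\qquad E=D^z+\Delta\rho^*-1 .$$
The right side of (1) equals $\kappa W'+G+eE$.

**Upper bound.** Choose a distribution $\mu_t$ and a labelling that attain $\rho^*$. Open the $\kappa$ points of the labelling, and the hubs of all groups except the $e$ groups of $\mu_t$. Each block costs $W'$. Each group with an open hub costs $1$, and each remaining group costs $1+E$.

**Lower bound.** Take any $k$ centers. Suppose that $b$ blocks and $g$ groups contain no center. Mark one center in each other part, and let $x$ be the number of unmarked centers. Counting gives $b+g=e+x$.

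The marked centers in the blocks define a partial labelling, which we complete arbitrarily. We bound the cost of each part.

- A block with $i\ge1$ centers costs $W(1-i/|\Sigma|)\ge W'-(i-1)$.
- A block with no center costs at least $WD^z\ge W'+E$. Here we use $W(D^z-1)\ge(D+1)^z\ge E$, which holds for $D\ge3$.
- A group with one center costs at least $1$. If the center is the hub, the cost is $1$. Otherwise it is at least $2^z(1-C/\kappa)\ge1$, since no clause weighs more than $C/\kappa$. So a group with $i\ge1$ centers costs at least $1-(i-1)$.
- In a group with no center, every clause is at distance at least $D$ from the centers. It is at distance $D+1$ if it is false under the labelling and touches no block with an unmarked center. So the group costs at least $D^z+\Delta(\rho^*-xC/\kappa)=1+E-x\Delta C/\kappa$.

The total cost is therefore at least
$$\kappa W'+G+(b+g)E-x-\frac{xG\Delta C}\kappa\ =\ \kappa W'+G+eE+x\Big(E-1-\frac{G\Delta C}\kappa\Big).$$
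We have $E-1\ge D^z-2\ge D^z/3$. Also $\Delta\le2^zD^z$, so $G\Delta C/\kappa\le D^z/3$. The last term is nonnegative, which proves (1). ∎

## 8 Application of the Reduction: Max-Cut and Euclidean Spaces

Call an $N\times N$ matrix $A$ *normalized* if all its rows and columns have $\ell_1$-norm at most $1$. Write
$$\mathrm{val}(A)=\max_{x,y\in\{\pm1\}^N}x^{\mathsf T}Ay .$$
We first superpose formulas in such a matrix, and then express $\mathrm{val}(A)$ as a clustering optimum.

### 8.1 Superposition with Binary Variables

**Lemma 7.** *Let $m$ and $s$ be as in Lemma 5, and let $R\le s$ be a power of two. Put*
$$\eta=1\big/\min\Big(R,\ \big\lceil\sqrt{2R\ln(4m^2)}\,\big\rceil\Big).$$
*Any $R$ formulas with $s$ clauses can be mapped in polynomial time to a number $\theta$ and a normalized matrix $A$ of order $N=\Theta(m)$. If some formula is satisfiable, then $\mathrm{val}(A)\ge\theta$. Otherwise $\mathrm{val}(A)\le\theta-\Omega(\eta m)$.*

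*Proof.* Let $\chi_1,\dots,\chi_R$ be the rows of the Walsh–Hadamard matrix of order $R$, each repeated to length $m$. A circuit of size $O(R)$ computes a row from its index. By Lemma 4, the set $Y'=\{\pm\chi_h\}$ has a tester $\mathrm{pen}'$. Let $\mathrm{pen}$ be the tester of Lemma 5.

Choose signs $\xi_h$ such that all entries of
$$H=\eta\sum_h\xi_h\,\chi_h\,y(\varphi_h)^{\mathsf T}$$
lie in $[-1,1]$. If $\eta=1/R$, any signs work. Otherwise random signs work with probability at least $1/2$ by Hoeffding's inequality, and the method of conditional expectations finds such signs. Consider
$$\Psi=\frac1{2m}\,u^{\mathsf T}Hx-\mathrm{pen}(x,x',v)-\mathrm{pen}'(u,u',v').$$
Up to a known additive constant, this is a bilinear form in $(v,u,u')$ and $(x,x',v')$. Its rows and columns have norm $O(1)$.

If $\varphi_h$ is satisfiable, take $x=y(\varphi_h)$ and $u=\xi_h\chi_h$, with both penalties zero. The $\chi_h$ are orthogonal, so $\Psi=\eta m/2$.

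Suppose no formula is satisfiable. Changing one coordinate of $u$ changes the first term by at most $1$, and $\mathrm{pen}'\ge d_H(u,Y')$. If $\pm\chi_h$ is nearest to $u$, it follows that
$$\Psi\le\frac\eta2\,|\langle y(\varphi_h),x\rangle|-d_H(x,Y)=\frac{\eta m}2-\eta\,d_H\big(x,\{\pm y(\varphi_h)\}\big)-d_H(x,Y)\le\frac{\eta m}2-\eta\gamma m .$$
The last step uses $Y=-Y$ and $\eta\le1$. Dividing by a constant and padding with zeros gives $A$. ∎

### 8.2 A Mirrored Euclidean Instance

**Lemma 8.** *Let $A$ be normalized, of large order $N$, and let $12N\le k=O(N)$. In polynomial time one can compute a number $V=O(N)$ and a weighted set of $O(N^2)$ points in dimension $O(\log N)$, with $O(\log N)$-bit coordinates and weights, such that*
$$|\mathrm{OPT}-(V-\mathrm{val}(A))|\le1/N .$$

*Proof.* **A quadratic function.** There are $2N$ variables, one for each row and each column of $A$. Each variable $i$ has two *vertices*, $(i,+)$ and $(i,-)$. For values $t_u\in\{0,\frac12,1\}$ on the vertices, define
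$$F(t)=12\sum_{\text{variables }i}\big[(1-t_{i,+})(1-t_{i,-})+t_{i,+}t_{i,-}\big]+\sum_{\substack{\text{rows }i\\ \text{columns }j}}\ \sum_{a,b\in\{\pm1\}}\big(|A_{ij}|-abA_{ij}\big)\,t_{i,a}t_{j,b}.$$
A variable is *valid* if its two values are $0$ and $1$. Over assignments in which all variables are valid, the minimum of $F$ is
$$F^*=\sum_{i,j}|A_{ij}|-\mathrm{val}(A).$$
Making an invalid variable valid lowers the first sum by at least $6$, and raises the second by at most $4$. Hence every $t$ satisfies
$$F(t)\ge F^*+\#\{u:t_u=\tfrac12\}.\tag{2}$$

Expanding gives $F=24N-12\sum_ut_u+\sum_{\{u,v\}}c_{uv}t_ut_v$, where $c_{uv}\ge0$ and $\sum_vc_{uv}=O(1)$ for each $u$. Call $\{u,v\}$ an *edge* if $c_{uv}>0$. Sort the vertices into four classes, numbered $0$ to $3$, by their sign and by whether they belong to a row or a column. Every edge joins different classes.

**The points.** Fix unit vectors $e_u$ in dimension $O(\log N)$ that are orthogonal across classes and satisfy $|\langle e_u,e_v\rangle|\le1/10$ within a class. Normalized random sign vectors in four orthogonal subspaces have this property. Let $\rho_u=1+\mathrm{class}(u)/200$. The instance has three kinds of points.

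- Each vertex $u$ has two *anchors* $\pm(\rho_u-\frac14)e_u$. We add $k-12N$ anchors far from everything else. Every anchor has weight $N^{3z+2}$.
- Each edge $\{u,v\}$ with $\rho_u>\rho_v$ has four *edge points* $\pm\rho_ue_u\pm\rho_ve_v$. They share equally the weight
$$w_{uv}=\frac{c_{uv}}{(\rho_v^2+\frac1{16})^{z/2}-\rho_u^z}=\Theta(c_{uv}).$$
- Each vertex $u$ has two *sites* $\pm\rho_ue_u$. For a large constant $W$, each of them has weight
$$\frac{4^z}2\Big(W-\sum_{v:\,\rho_v<\rho_u}w_{uv}(\rho_u^z-\rho_v^z)\Big)=\Theta(W).$$

Opening all anchors costs $O(N)$. So an optimal solution has a center within $N^{-3}$ of each anchor, and moving these centers onto the anchors adds $O(N^{-2})$ to its cost. We may therefore assume that all anchors are centers. This leaves $4N$ *free* centers, which we take to be placed optimally.

Consider an edge point $p=\rho_ue_u+\rho_ve_v$ with $\rho_u>\rho_v$; the other sign patterns are symmetric. Among sites and anchors, the three nearest to $p$ are the site $\rho_ue_u$, the site $\rho_ve_v$, and the anchor $(\rho_u-\frac14)e_u$. Their squared distances to $p$ are
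$$\rho_v^2\ <\ \rho_u^2\ <\ \rho_v^2+\tfrac1{16}\ <\ 1.1,\tag{3}$$
and these are separated by absolute constants. Every other site is at squared distance more than $1.9$.

**Free centers stay near sites.** Suppose a free center $c$ serves $p$. Then $\|p-c\|^2<1.1$, while $\|p\|^2\ge2$. With $\hat c=c/\|c\|$, this gives $\langle p,\hat c\rangle^2>0.9$. So one endpoint $u$ of the edge satisfies $|\langle e_u,\hat c\rangle|\ge0.45$.

If $i$ vertices satisfy this inequality, then summing their vectors with suitable signs gives $(0.45\,i)^2\le i+i^2/10$. Thus $i<10$. Deleting one free center therefore raises the cost of the edge points by at most a constant $C_2$ that does not depend on $W$.

A site is at distance $1/4$ from its anchor, and distinct sites are at distance more than $1$. So a free center helps at most one site, and some of the $8N$ sites are not helped at all.

Suppose that deleting some free center raised the cost of no site. Moving it to a site that is not helped would then save $\Omega(W)-C_2>0$. So every free center is the unique nearest center of one site, which we call *open*. If the center is at distance $r$ from this site, moving it onto the site saves $\Omega(Wr^z)-C_2$. By optimality, $r\le r_0=O(W^{-1/z})$.

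For large $W$, every edge point is thus served by the first available option in the order (3).

**The cost with centers on their sites.** Let $t_u$ be the fraction of the two sites of $u$ that are not open. Then $\sum_ut_u=2N$. If the free centers lie exactly on their sites, the edge $\{u,v\}$ with $\rho_u>\rho_v$ costs
$$w_{uv}\big(\rho_v^z+(\rho_u^z-\rho_v^z)\,t_u\big)+c_{uv}t_ut_v .$$
The weights of the sites cancel the linear terms, leaving $W\sum_ut_u$, which is constant. The total cost is therefore $V_0+F(t)$, for an explicit $V_0=O(N)$ that does not depend on $t$. Every valid assignment can be realized, so the cost $V_0+F^*$ is attainable.

**Moving off the sites.** Let $c$ be the center of an open site $\sigma$. By convexity, each edge point $p$ served by $c$ satisfies
$$\|p-c\|^z\ \ge\ \|p-\sigma\|^z+z\|p-\sigma\|^{z-2}\langle\sigma-p,\,c-\sigma\rangle .$$
The edge points that $c$ could serve come in pairs $\sigma\pm\rho_ve_v$ of equal weight. Unless $t_v=\frac12$, the center serves both points of the pair or neither, and their linear terms cancel.

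Summed over all centers, the remaining linear terms have absolute value at most $O(r_0)\cdot\#\{v:t_v=\frac12\}$. The cost of the open sites is nonnegative. For large $W$, the total cost is thus at least
$$V_0+F(t)-\#\{v:t_v=\tfrac12\}\ \ge\ V_0+F^*,$$
by (2). This proves the estimate, with $V=V_0+\sum_{i,j}|A_{ij}|$ and error $O(N^{-2})$.

Finally, the total weight is $N^{O(1)}$, and in an optimal solution every point is within $O(1)$ of a center. Rounding coordinates and weights to $O(\log N)$ bits therefore adds another error of $O(N^{-2})$. ∎

### 8.3 Proof of Theorem 2

Let $m$ be the largest power of two for which the matrix of Lemma 7 satisfies $12N\le k$. By Lemma 8, the two cases of Lemma 7 give Euclidean optima of size $O(m)$ that lie on opposite sides of a known gap of width $\Omega(\eta m)$. An $\varepsilon$-protocol tells them apart when $\eta\ge C_3\varepsilon$, for a suitable constant $C_3$.

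Take the largest power of two $R\le s$ with $\eta\ge C_3\varepsilon$. For small $\varepsilon$ the value $R=1$ qualifies, and the definition of $\eta$ gives
$$R\ge\min(\varepsilon^{-2},k)/\log^{O(1)}k .$$
Lemma 1 yields a nondeterministic circuit of size $2^{O(L/R)}(Tk)^{O(1)}$ for the unsatisfiable formulas with $s=k/\log^{O(1)}k$ clauses. If $T\le2^{k/\log^ck}$ for a large enough $c$, Hypothesis 1 forces $L=\Omega(Rs)$. This is the claimed bound.

For Max-Cut, create a vertex $x_i$ for each row of $A$. For each column, create two vertices $y_j$ and $\bar y_j$, joined by an edge of weight $2$. Join $x_i$ to $y_j$ if $A_{ij}<0$ and to $\bar y_j$ if $A_{ij}>0$, with weight $|A_{ij}|$. Add isolated vertices to reach $k$ vertices.

Every maximum cut separates $y_j$ from $\bar y_j$, since otherwise moving $\bar y_j$ gains $2$ and loses at most $1$. The maximum cut therefore has value
$$2N+\tfrac12\sum_{i,j}|A_{ij}|+\tfrac12\,\mathrm{val}(A)=O(N).$$
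After rounding the weights to $O(\log N)$ bits, the same argument applies. ∎

## References

- [ABI86] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- [ACKS15] P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean $k$-means. *SoCG*, 2015.
- [AKW14] A. Andoni, R. Krauthgamer, D. P. Woodruff. The sketching complexity of graph cuts. arXiv:1403.7058.
- [BDFH09] H. L. Bodlaender, R. G. Downey, M. R. Fellows, D. Hermelin. On problems without polynomial kernels. *J. Comput. Syst. Sci.*, 2009.
- [BK96] A. A. Benczúr, D. R. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. *STOC*, 1996.
- [BS08] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- [CGI+16] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. *ITCS*, 2016.
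- [CGK+19] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. *ICALP*, 2019.
- [Che09] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 2009.
- [CKST19] C. Carlson, A. Kolla, N. Srivastava, L. Trevisan. Optimal lower bounds for sketching graph cuts. *SODA*, 2019.
- [CLSS22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. *STOC*, 2022.
- [CSS21] V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. *STOC*, 2021. arXiv:2104.06133.
- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- [Dru15] A. Drucker. New limits to classical and quantum instance compression. *SIAM J. Comput.*, 2015.
- [DvM14] H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM*, 2014.
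- [FF93] J. Feigenbaum, L. Fortnow. Random-self-reducibility of complete sets. *SIAM J. Comput.*, 1993.
- [FJ12] U. Feige, S. Jozeph. Universal factor graphs. *ICALP*, 2012.
- [FL11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
- [FS11] L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *J. Comput. Syst. Sci.*, 2011.
- [GS86] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.
- [HHLX26] J. Hu, L. Huang, J. Li, B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373.
- [HLW24] L. Huang, J. Li, X. Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. *STOC*, 2024.
- [HN10] D. Harnik, M. Naor. On the compressibility of NP instances and cryptographic applications. *SIAM J. Comput.*, 2010.
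- [JW20] B. M. P. Jansen, M. Włodarczyk. Optimal polynomial-time compression for Boolean Max CSP. arXiv:2002.03443.
- [LPRS17] D. Lokshtanov, F. Panolan, M. S. Ramanujan, S. Saurabh. Lossy kernelization. *STOC*, 2017.
- [LV10] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.
- [PSS26] M. Prabhu, C. Schwiegelshohn, S. Shyam. Approximation preserving coresets. *ICML*, 2026. arXiv:2606.17316.
- [PY91] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.
- [Spi96] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.
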